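# Model Selection for Nonnegative Matrix Factorization without Independence: The Exact Exponential Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of components in nonnegative matrix factorization (NMF) with Gaussian noise can be found from polynomially many samples when the coefficients are independent and have nonzero fourth cumulant. We ask whether nonnegativity of the coefficients can replace these two hypotheses when the noise covariance is unknown. It can, and we determine the cost. For uncorrelated nonnegative coefficients, at most $K$ components and ambient dimension $e^{o(K)}$, the minimax sample size is $\exp((\Gamma+o(1))K)$ with an explicit constant $\Gamma$. More generally, over a wide range of sample sizes $N$, the number of components can be located in a window of length $(\Gamma+o(1))K/\log N$ and in no shorter one. The lower bounds hold even for bounded coefficients whose fourth cumulants stay away from zero. In contrast, pairwise independence gives a polynomial sample size with no cumulant condition.

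## I. Introduction

NMF approximates a data matrix $\mathbf V\in\mathbb R^{F\times N}$ by a product of two nonnegative matrices, whose inner dimension has to be chosen. Liu [1] studies this choice when the columns of $\mathbf V$ are independent copies of
$$\mathbf v=\mathbf W\mathbf h+\mathbf z,\tag{1}$$
with $\mathbf z$ Gaussian. The algorithm of [1] removes the noise by passing to fourth-order cumulants and then solves a group lasso problem. Under an irrepresentability condition, it finds the number of columns of $\mathbf W$ from a sample of size polynomial in the dimensions and the conditioning. The coordinates of $\mathbf h$ must be independent, with nonzero fourth cumulant. Their nonnegativity, which is what NMF actually postulates, is not used.

Related work does not say what nonnegativity achieves in place of these hypotheses. Penalized order selection for NMF remains an active subject [2]. The optimal rates for independent component analysis (ICA) in [3] keep both hypotheses. Non-Gaussian component analysis [4] allows dependence, but its sample bounds [5], [6] and dimension tests [7] assume that suitable moments differ from the Gaussian ones. Identifiability has been studied for noiseless nonnegative ICA [8] and under pairwise mean independence [9]. We know of no earlier minimax result for the problem below.

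### A. Main Contributions

Fix $r\in(0,1)$, $M>1$ and $\mu>0$. A *model with $k$ components* is an instance of (1) with $\mathbf W\in\mathbb R_+^{F\times k}$ and the following properties, where $\bar{\mathbf h}=\mathbf h-\mathbb E\mathbf h$.

- **(A1)** $h_j\ge0$ and $\mathbb Eh_j\le\mu$ for all $j$.
- **(A2)** $\mathrm{Cov}(\mathbf h)=\mathbf I$, and $\mathbb E\bar h_j^4\le M$ for all $j$.
- **(A3)** $\mathbf z$ is Gaussian and independent of $\mathbf h$. Its covariance $\boldsymbol\Sigma\succ0$ satisfies $\mathbf W^T\boldsymbol\Sigma^{-1}\mathbf W\succeq\frac r{1-r}\mathbf I$.

Condition (A3) bounds the signal-to-noise ratio from below and implies $\operatorname{rank}\mathbf W=k$. The mean and covariance of $\mathbf z$ are unknown, so centered data are included. The model and the cumulant identity in [1] also allow any $\boldsymbol\Sigma$, although the sample bound there is written for $\sigma^2\mathbf I$. For isotropic noise and $k<F$, the covariance spectrum already determines $k$, and our lower bounds do not apply.

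For $K\le F$, let $N^*(F,K,d)$ be the least $N$ for which some possibly randomized estimator satisfies
$$\mathbb P(k-d<\hat k\le k)\ge3/4$$
in every model with $0\le k\le K$ components. Exact selection is the case $d=1$. Put
$$\beta=\sqrt{1-r^2},\qquad \Psi=\frac{\operatorname{artanh}\beta}{2\beta},\qquad \mu_0=\frac{\sqrt{M+3}-\sqrt{M-1}}2,\qquad \Gamma=\Psi\,(\mu-\mu_0)^2 .$$
Our main result, Theorem 6, states that for $\mu>\mu_0$ and $K/d\to\infty$,
$$\log N^*(F,K,d)=(\Gamma+o(1))\,K/d+O(\log F).$$
The reason is geometric. A line through $\mathbb E\mathbf h$ whose direction is spread over $K/d$ coordinates can stay in the orthant for a distance of order $\sqrt{K/d}$. Along that line, a nonnegative vector has room to imitate Gaussian noise. Theorem 7 shows that pairwise independence prevents this. The exponent then drops to $\Psi\mu^2$, whatever $K$ is.

Our scalar tools build on the approximation of a Gaussian by discrete or bounded laws [10]–[13]. The use of Gauss–Hermite rules comes from [10], [12], and their rescaling from [14], where the scale differs from ours. Converse bounds through moment matrices appear in [13]. Selecting the simplest model compatible with the data follows Donoho [15], and the Stein statistic in Theorem 7 is that of [4].

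### B. Notations

We write $\mathbf 1$ for the vector of ones and $\mathbf e_j$ for a coordinate vector. The standard Gaussian measure on $\mathbb R$ is $\gamma$, and $Z,Z'$ are independent standard Gaussians, independent of everything else. We write $\nu(f)=\int f\,d\nu$ and
$$(Uf)(x)=\mathbb Ef(\sqrt r\,x+\sqrt{1-r}\,Z),$$
so that $\gamma(Uf)=\gamma(f)$. Let $q=r/(1+\beta)$. Then $q^2=(1-\beta)/(1+\beta)$ and $\Psi=\log(1/q)/(2\beta)$. Positive constants $c,C$ may change from line to line. They depend only on $r$, $M$ and a tolerance $\eta$.

## II. One Variable in Gaussian Noise

In this section we construct a bounded variable that is hard to tell from a Gaussian, and test functions that detect a bound on one side.

Let $H_j$ be the orthonormal Hermite polynomials for $\gamma$. We use three classical facts [16], [17].

- Mehler's formula: for $0<\ell<1$ and complex $x,x'$,
$$\mathcal K_\ell(x,x'):=\sum_j\ell^jH_j(x)H_j(x')=\frac1{\sqrt{1-\ell^2}}\exp\frac{2\ell xx'-\ell^2(x^2+x'^2)}{2(1-\ell^2)}.$$
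- Cramér's inequality: $|H_j(x)|\le1.09\,e^{x^2/4}$ for real $x$.
- The Gauss rule $\gamma_n$ is a probability measure on the zeros of $H_n$. It agrees with $\gamma$ on polynomials of degree below $2n$, and its even moments are at most those of $\gamma$. The largest zero $x_n$ satisfies $x_n\le2\sqrt n$ and $x_n/(2\sqrt n)\to1$.

### A. A Bounded Variable That Looks Gaussian

**Lemma 1.** *For all large $A$ there is a random variable $\xi\in[-A,A]$ whose first four moments are $0,1,0,3$ and for which*
$$\chi^2\big(\mathrm{law}(\sqrt r\,\xi+\sqrt{1-r}\,Z)\,\big\|\,\gamma\big)\le CA^4e^{-\Psi A^2}.$$

**Proof.** For a linear combination $\nu$ of $\gamma$ and finitely many point masses, put
$$\|\nu\|^2=\sum_jr^j\nu(H_j)^2=\iint\mathcal K_r\,d\nu\,d\nu .$$
Since $UH_j=r^{j/2}H_j$, the divergence in the lemma equals $\|\mathrm{law}(\xi)-\gamma\|^2$.

Define $\nu^*$ by
$$\nu^*(f)=\sqrt\beta\int f(\sqrt\beta\,x)\,e^{(1-\beta)x^2/2}\,d\nu(x).$$
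Then $\gamma^*=\gamma$. For $n=\lfloor A^2/(4\beta)\rfloor$, the positive measure $\gamma_n^*$ is supported in $[-A,A]$. We have the identity
$$\beta\,e^{(1-\beta)(x^2+x'^2)/2}\,\mathcal K_r(\sqrt\beta x,\sqrt\beta x')=(1-q^2)\,\mathcal K_q(x,x')^2,$$
because both sides equal $\exp\big(\frac r\beta xx'-\frac{1-\beta}{2\beta}(x^2+x'^2)\big)$. Integrating against $\gamma_n-\gamma$ in both variables gives
$$\|\gamma_n^*-\gamma\|^2=(1-q^2)\sum_{j,l}q^{j+l}\big(\gamma_n(H_jH_l)-\gamma(H_jH_l)\big)^2 .$$
The terms with $j+l<2n$ vanish. For the others, the facts above give
$$|\gamma_n(H_jH_l)|\le C\gamma_n(e^{x^2/2})\le Ce^2\,\gamma_n(e^{(1-1/n)x^2/2})\le Ce^2\,\gamma(e^{(1-1/n)x^2/2})=Ce^2\sqrt n .$$
Hence $\|\gamma_n^*-\gamma\|^2\le Cn^2q^{2n}\le CA^4e^{-\Psi A^2}=:\delta^2$.

It remains to correct the mass and the moments. For $j\le4$, the numbers $\Delta_j=\gamma_n^*(H_j)-\gamma(H_j)$ satisfy $|\Delta_j|\le r^{-2}\delta$. Set
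$$\nu=(1-B\delta)\gamma_n^*+\Big(B\delta-(1-B\delta)\sum_{j=0}^4\Delta_jH_j\Big)\gamma_5 .$$
For a large constant $B$ and all large $A$, this is a positive measure on $[-A,A]$. The polynomials $H_0,\dots,H_4$ are orthonormal for $\gamma_5$, so $\nu(H_j)=\gamma(H_j)$ for $j\le4$. The triangle inequality gives $\|\nu-\gamma\|\le C\delta$. Take $\xi\sim\nu$. ∎

### B. Lemmas on Test Functions

**Lemma 2.** *For all large $A$ there are a number $\varepsilon=\exp(-(\Psi/2+o(1))A^2)$, a function $f\ge0$ and real functions $g_0,g_1$ such that, for $l=0,1$,*
$$Ug_l(x)=x^lf(x),\qquad |g_l(y)|\le\min\{e^{y^2/4},1/\varepsilon\},\qquad|g_l'|\le1/\varepsilon .$$
*Moreover, $\gamma(g_0)=\varepsilon$ and $\gamma(g_1)\le-A\varepsilon$.*

**Proof.** Let $n$ be least with $\sqrt\beta\,x_n\ge A$, so that $n=(1+o(1))A^2/(4\beta)$. Let $p$ be the multiple of $H_n(x)/(x+x_n)$ with $\gamma(p^2)=1$. The Gauss rule gives $\gamma(xp^2)=-x_n$, and the three-term recurrence gives $\gamma(x^2p^2)\le4n$. Define the entire functions
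$$f_l(z)=\beta^{-1/2}z^l\,p(z/\sqrt\beta)^2\,e^{-(1/\beta-1)z^2/2}.$$
Since $\gamma^*=\gamma$, we have $\gamma(f_0)=1$ and $\gamma(f_1)=-\sqrt\beta\,x_n\le-A$.

By Cauchy–Schwarz, a real polynomial $Q$ of degree at most $n$ satisfies $|Q(z)|^2\le\gamma(Q^2)\,\ell^{-n}\mathcal K_\ell(z,\bar z)$. Apply this to $p$ and $xp$. For $0<\ell\le q$ and $\kappa=(1-\ell)/(1+\ell)$ we get
$$|f_l(x+iw)|\le C\sqrt n\,\ell^{-n}\exp\Big[\Big(1-\frac\kappa\beta\Big)\frac{x^2}2+\Big(\frac1{\kappa\beta}-1\Big)\frac{w^2}2\Big].\tag{2}$$
Define
$$\tilde g_l(y)=\sqrt{\frac r{2\pi(1-r)}}\int_{\mathbb R}f_l(x+iw)\exp\frac{(\sqrt r(x+iw)-y)^2}{2(1-r)}\,dw.\tag{3}$$
The bound (2) gives Gaussian decay of the integrand in $w$ whenever $\kappa\beta>1-r$.

First take $\ell=q^2$. Then $\kappa=\beta$ and $\kappa\beta=1-r^2>1-r$. So (3) converges and, by Cauchy's theorem, does not depend on $x$. The choice $x=y/\sqrt r$ gives
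$$\tilde g_l(y)=\mathbb Ef_l\big((y+i\sqrt{1-r}\,Z)/\sqrt r\big),\tag{4}$$
which is real. The same choice in (3) and in its $y$-derivative gives $|\tilde g_l|,|\tilde g_l'|\le C\sqrt n\,q^{-2n}$. By the mean value property,
$$U\tilde g_l(x)=\mathbb Ef_l\big(x+\sqrt{(1-r)/r}\,(Z'+iZ)\big)=f_l(x).$$

Next take $\ell=q(1-1/n)$. Since $(1-q)/(1+q)=\beta/(1+r)$, we have $\kappa\beta\ge1-r+c/n$ and $1-\kappa/\beta\le r/(1+r)$. Therefore
$$|\tilde g_l(y)|\le Cnq^{-n}\min_x\exp\Big[\frac{rx^2}{2(1+r)}+\frac{(\sqrt rx-y)^2}{2(1-r)}\Big]=Cnq^{-n}e^{y^2/4}.$$
Put $\varepsilon=q^n/(C_1n)$ with $C_1$ large, $g_l=\varepsilon\tilde g_l$ and $f=\varepsilon f_0$. ∎

The next lemma accounts for $\mu_0$. Note that $0<\mu_0<1$ and $1/\mu_0-\mu_0=\sqrt{M-1}$.

**Lemma 3.** *For $\eta\in(0,1)$ there are a continuous $\phi>0$ and Lipschitz functions $\psi_0,\psi_1$ with $|\psi_l|\le1$ and $U\psi_l(x)=x^l\phi(x)$, such that*
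$$\mathbb E[(X+\mu_0-\eta)\phi(X)]\le0$$
*whenever $\mathbb EX=0$, $\mathbb EX^2=1$ and $\mathbb EX^4\le M$.*

**Proof.** We have $\mathbb EX^3=\mathbb E[X(X^2-1)]\le\sqrt{M-1}$, which is Pearson's inequality. Thus
$$\mathbb E[(X+\mu_0-\eta)(X-1/\mu_0)^2]=\mathbb EX^3+\mu_0-1/\mu_0-\eta(1+\mu_0^{-2})\le-\eta .$$
Let $\phi(x)=((x-1/\mu_0)^2+\theta)e^{-\theta x^2}$. Since $1-e^{-\theta x^2}\le\sqrt\theta\,|x|$, replacing the square by $\phi$ changes the expectation by at most $C\sqrt\theta$. Choose $\theta>0$ so that this is below $\eta$ and $2\theta(1-r)<r$.

Apply (4) to $x^l\phi(x)$. The result $\psi_l$ is a polynomial times $\exp(-\theta y^2/(r-2\theta(1-r)))$, so it is bounded and Lipschitz. The mean value property again gives $U\psi_l=x^l\phi$. Finally, multiply $\phi,\psi_0,\psi_1$ by a small constant. ∎

## III. Typical Samples

In this section we attach to each model a set of samples of high probability. We then describe what happens when two such sets meet.

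### A. Definition and Probability

Append $K+1$ independent standard Gaussian coordinates to each observation, obtaining $\mathbf x\in\mathbb R^D$ with $D=F+K+1$. Affine functions of $\mathbf x$ are treated as random variables. We write $\mathbb E$, $\mathbb E'$ and $\hat{\mathbb E}$ for the means under a model $P$, a model $P'$ and the sample.

Let $\varepsilon,\tau\in(0,1/10]$, and put
$$\omega(y)=\min\{e^{y^2/2},\varepsilon^{-2}\},\qquad L=2\sqrt{\log(1/\varepsilon)}.$$
Then $\omega\ge1$ and $\gamma(\omega)\le CL$. The Lipschitz constant of $\omega$ is $L\varepsilon^{-2}\le\varepsilon^{-3}$.

Fix a list of at most ten pairs $(g,\psi)$ of $\varepsilon^{-3}$-Lipschitz functions with $g^2\le\omega$ and $|\psi|\le1$. The list always contains $(\varepsilon\omega,1)$. A sample is *typical for $P$* if it satisfies two conditions.

- **(T1)** $|\hat{\mathbb E}a^2-\mathbb Ea^2|\le\tau\varepsilon\,\mathbb Ea^2$ for every affine $a$.
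- **(T2)** $|(\hat{\mathbb E}-\mathbb E)[g(a_1)\psi(a_2)]|\le\tau\varepsilon\,\mathbb E\omega(a_1)$ for every listed pair and all affine $a_1,a_2$ with $\mathbb Ea_1^2,\mathbb Ea_2^2\le2$.

**Lemma 4.** *If $N\ge CF^2(\tau\varepsilon)^{-2}\log\frac1{\tau\varepsilon}$, a sample from $P$ is typical for $P$ with probability at least $0.9$.*

**Proof.** Center and whiten $\mathbf x$, and append the constant $1$ to obtain $\tilde{\mathbf x}$. The whitened vector is a contraction applied to $\bar{\mathbf h}$, plus a centered Gaussian vector with covariance at most $\mathbf I$. Hence
$$\mathbb E\|\hat{\mathbb E}\tilde{\mathbf x}\tilde{\mathbf x}^T-\mathbf I\|_{\rm F}^2\le\mathbb E\|\tilde{\mathbf x}\|_2^4/N\le CF^2/N.$$
By Markov's inequality, (T1) holds with probability at least $0.95$.

For fixed $a_1,a_2$, the variable $g(a_1)\psi(a_2)$ is bounded by $1/\varepsilon$ and has variance at most $\mathbb E\omega(a_1)$. Since $\mathbb E\omega(a_1)\ge1$, Bernstein's inequality gives (T2) with half the tolerance, except with probability $2e^{-cN\tau^2\varepsilon^2}$.

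The set $\{a:\mathbb Ea^2\le2\}$ is a Euclidean ball of dimension $D+1$. Take a net of mesh $\rho=\tau\varepsilon^5/100$ in it. A union bound over the at most $(C/\rho)^{2(D+1)}$ pairs of net points costs probability at most $0.05$. Under (T1), moving $a_1,a_2$ to the net changes each of the two means by at most $4\varepsilon^{-4}\rho$. It changes $\mathbb E\omega(a_1)$ by at most $\varepsilon^{-3}\rho$. This gives (T2) for all $a_1,a_2$. ∎

### B. Two Models with a Common Typical Sample

For each model $P$ with $k\ge1$, fix an affine map $\mathbf y=\mathbf y(\mathbf x)\in\mathbb R^k$ such that, under $P$,
$$\mathbf y=\sqrt r\,\bar{\mathbf h}+\sqrt{1-r}\,\boldsymbol\zeta,\tag{5}$$
where $\boldsymbol\zeta$ is standard Gaussian and independent of $\mathbf h$. Such a map exists by (A3). Indeed, the generalized least squares estimate of $\bar{\mathbf h}$ has Gaussian error with covariance at most $\frac{1-r}r\mathbf I$. The first $K$ appended coordinates supply the missing noise.

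Call an affine function *pure noise* under a model if its linear part annihilates the columns of that model's dictionary. Under that model it is Gaussian and independent of the coefficients.

**Lemma 5.** *Let $P$ have $k$ components and $P'$ have at most $k-d$. Let $\mathbf y$ be the map (5) for $P$. There are a unit vector $\mathbf u\in\mathbb R^k$ and an index $j$ such that $\alpha:=u_j\ge\sqrt{d/K}$ and $t:=\mathbf u^T\mathbf y$ is pure noise under $P'$.*

*If some sample is typical for both models, then all affine $a_1,a_2$ with $\mathbb Ea_1^2,\mathbb Ea_2^2\le1$ satisfy*
$$|\mathbb E'[a_1a_2]-\mathbb E[a_1a_2]|\le3\tau\varepsilon,\qquad \tfrac12\le\frac{\mathbb E'\omega(a_1)}{\mathbb E\omega(a_1)}\le2.\tag{6}$$

**Proof.** The vectors $\mathbf u$ for which $\mathbf u^T\mathbf y$ is pure noise under $P'$ form a subspace of dimension at least $d$. Its orthogonal projector $\boldsymbol\Pi$ has a diagonal entry $\Pi_{jj}\ge d/K$. Take $\mathbf u=\boldsymbol\Pi\mathbf e_j/\sqrt{\Pi_{jj}}$.

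Condition (T1) for both models gives $|\mathbb E'a^2-\mathbb Ea^2|\le3\tau\varepsilon\,\mathbb Ea^2$. Polarization gives the first part of (6). In particular $\mathbb E'a_1^2\le2$, so (T2) for the pair $(\varepsilon\omega,1)$ applies in both models. This gives the second part. ∎

## IV. The Main Theorems

**Theorem 6.** *Let $r\in(0,1)$, $M>1$, $\mu>\mu_0$ and $\eta>0$. There is $b_0$ such that, for all integers $F\ge K$ and $d\ge1$ with $K/d\ge b_0$,*
$$\frac1d\,e^{(\Gamma-\eta)K/d}\le N^*(F,K,d)\le F^2e^{(\Gamma+\eta)K/d}.$$

If $\log F=o(K)$, exact selection therefore takes $e^{(\Gamma+o(1))K}$ samples. If $\log F=o(\log N)$ and $\log N=o(K)$, the smallest $d$ attainable with $N$ samples is $(\Gamma+o(1))K/\log N$.

Let $N^*_{\rm ind}(F,K)$ be the sample size for exact selection among models whose coefficients are also pairwise independent.

**Theorem 7.** *Let $r\in(0,1)$, $M\ge3$ and $\eta>0$. There is $\mu_*$ such that, for all $\mu\ge\mu_*$ and $F\ge K\ge1$,*
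$$e^{(\Psi-\eta)\mu^2}\le N^*_{\rm ind}(F,K)\le F^6e^{(\Psi+\eta)\mu^2}.$$

The class grows with $\mu$ and $M$, so $N^*_{\rm ind}=O(F^6)$ for all fixed $r,\mu,M$.

Both upper bounds are attained by Algorithm 1, for which we make no claim about running time. Its output is universally measurable, because the samples accepted for a given $k$ form a projection of a Borel set. The median of $O(\log(1/\delta))$ independent runs fails with probability at most $\delta$.

> **Algorithm 1: Model selection by typicality**
>
> **Input:** the data matrix $\mathbf V$, the model class, and the tolerances and test functions specified in the proofs.
>
> 1. Append $K+1$ standard Gaussian coordinates to each column.
> 2. Return the least $k$ such that the sample is typical for some model in the class with $k$ components. Return $0$ if there is none.

### A. The Proof of the Lower Bound in Theorem 6

Choose $\mu_0<\mu_1<\mu_2<\mu$ with $\mu_1<1$, and define $p$ by $p/(1-p)=\mu_1^2$. A standardized Bernoulli$(p)$ variable takes the values $-\mu_1$ and $1/\mu_1$. Its fourth moment is $M_1=1+(1/\mu_1-\mu_1)^2<M$.

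Let $b$ be the largest even integer not exceeding $K/d$. Let $\mathbf u\in\mathbb R^b$ equal $b^{-1/2}$ on the first half of the coordinates and $-b^{-1/2}$ on the second. We first build two models in dimension $b$.

*Step 1: a balanced activation pattern.* Put $\sigma^2=p(1-p)b/(b-1)$. Choose a random integer $J\in[0,b/2]$ with mean $pb/2$ and variance $\sigma^2b/4$. For large $b$, this variance lies between $1/4$ and the binomial variance $p(1-p)b/2$. So a suitable mixture of the binomial law and a law on two consecutive integers will do.

Given $J$, select $J$ coordinates uniformly in each half, independently. Let $\mathbf s$ be the indicator vector of the selection. By symmetry, $\mathrm{Cov}(\mathbf s)$ acts as a scalar on $\mathbf u$, on $\mathbf 1$, and on their orthogonal complement. The first scalar is $0$, and the second is $4\operatorname{Var}(J)/b=\sigma^2$. The trace is $(b-1)\sigma^2$, so the third is also $\sigma^2$. Therefore
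$$\mathbf a=\mu_2\mathbf 1+(\mathbf s-p\mathbf 1)/\sigma$$
is orthogonal to $\mathbf u$ and has covariance $\mathbf I-\mathbf u\mathbf u^T$. Its coordinates lie in $[\mu_2-\mu_1,\ \mu_2+1/\mu_1]$, and their centered fourth moments tend to $M_1$.

*Step 2: a model with $b$ components.* Take $\xi$ from Lemma 1 with $A=(\mu_2-\mu_1)\sqrt b$, independent of $\mathbf a$. With $\boldsymbol\zeta$ an independent standard Gaussian vector, set
$$\mathbf h=\mathbf a+\xi\mathbf u,\qquad\mathbf v=\sqrt r\,\mathbf h+\sqrt{1-r}\,\boldsymbol\zeta .$$
Then $\mathbf h\ge0$, $\mathbb Eh_j=\mu_2$ and $\mathrm{Cov}(\mathbf h)=\mathbf I$. Also $\mathbb E(h_j-a_j)^4=3/b^2$. Thus (A1)–(A3) hold for large $b$.

*Step 3: a model with $b-1$ components.* The reflection
$$\mathbf I-(\mathbf u-\mathbf e_b)(\mathbf u-\mathbf e_b)^T/(1-u_b)$$
has last column $\mathbf u$. Let $\mathbf Q$ consist of its other columns, and put $\mathbf h'=\mathbf Q^T\mathbf a$. Then $\mathbf a=\mathbf Q\mathbf h'$, $\mathrm{Cov}(\mathbf h')=\mathbf I$ and
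$$h_j'=a_j+\frac{u_j}{1-u_b}\,a_b .\tag{7}$$
The last term is uniformly $O(b^{-1/2})$, so $\mathbf h'$ satisfies (A1) and (A2) for large $b$. Set
$$\mathbf v'=\sqrt r\,\mathbf Q\mathbf h'+\big(\sqrt r\,Z\mathbf u+\sqrt{1-r}\,\boldsymbol\zeta\big).$$
The noise covariance is $(1-r)\mathbf I+r\mathbf u\mathbf u^T$. Since $\mathbf Q^T\mathbf u=0$, condition (A3) holds.

*Step 4: nonnegative dictionaries.* Multiply both observations by the invertible matrix $\mathbf B=\mathbf I+2\mathbf 1\mathbf 1^T$, which preserves (A3). Formula (7), applied to $\mathbf 1$ in place of $\mathbf a$, shows that every column sum of $\mathbf Q$ is at least $1/2$. The entries of $\mathbf Q$ are at least $-1$. Hence both dictionaries, $\sqrt r\,\mathbf B$ and $\sqrt r\,\mathbf B\mathbf Q$, are nonnegative.

*Step 5: the two models are close.* In both $\mathbf v$ and $\mathbf v'$, the components along $\mathbf u$ and orthogonal to $\mathbf u$ are independent. The orthogonal components have the same law. The components along $\mathbf u$ have the two laws compared in Lemma 1. So the $\chi^2$-divergence between the models is at most $\chi_0=CA^4e^{-\Psi A^2}$.

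Now take $d$ independent blocks, and fill the remaining $F-bd$ coordinates with standard Gaussian noise. The resulting models have $bd$ and $bd-d$ components, so their target windows are disjoint. A successful estimator forces the total variation distance between the laws of the two samples to be at least $1/2$. Their $\chi^2$-divergence is then at least $1$. Thus $(1+\chi_0)^{dN}\ge2$, and
$$N\ge\frac{c}{dA^4}\exp\big(\Psi(\mu_2-\mu_1)^2b\big).$$
Taking $\mu_1$ close to $\mu_0$, $\mu_2$ close to $\mu$, and $b_0$ large completes the proof. ∎

These examples have bounded coefficients and noise of mean zero. If we choose $M_1\ne3$, all marginal fourth cumulants stay away from zero.

They can also be made to satisfy the irrepresentability condition of [1]. That condition asks for a basis of rows in which every other row has coefficients of $\ell_1$-norm below one. It is automatic in the larger model, whose other rows vanish. For the smaller model, choose a basis of rows and scale down the remaining coordinates in both models.

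### B. The Proof of the Upper Bound in Theorem 6

Fix $\eta\in(0,1)$ and take $\phi,\psi_0,\psi_1$ from Lemma 3. Take $\varepsilon,f,g_0,g_1$ from Lemma 2 with
$$A=(\mu-\mu_0+3\eta)\sqrt{K/d}.$$
Add to the list all pairs in $\{1,g_0,g_1\}\times\{\psi_0,\psi_1\}$. Let $\tau=c_1/L$ for a small constant $c_1$. The sample size required by Lemma 4 is then $F^2e^{(\Psi+o(1))A^2}$.

If the sample is typical for the true model $P$, Algorithm 1 returns $\hat k\le k$. Since $\eta$ is arbitrary, it suffices to show that the sample cannot also be typical for a model $P'$ with at most $k-d$ components. Suppose that it is, and take $\mathbf u,j,\alpha,t$ from Lemma 5.

*Step 1: two coordinates.* Let $x_D$ be the last appended coordinate, and define
$$s=y_j-\alpha t+\alpha\sqrt{1-r}\,x_D,\qquad t_0=\mathbf u^T\bar{\mathbf h},\qquad s_0=\bar h_j-\alpha t_0 .$$
The vector $\mathbf e_j-\alpha\mathbf u$ is orthogonal to $\mathbf u$ and has squared norm $1-\alpha^2$. So under $P$ the pair $(t,s)$ is distributed as
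$$\sqrt r\,(t_0,s_0)+\sqrt{1-r}\,(Z,Z').\tag{8}$$
In particular, $t$ and $s$ are centered and uncorrelated, with $\mathbb Et^2=1$ and $\mathbb Es^2\le1$.

*Step 2: approximate independence.* Under $P'$ the variable $t$ is Gaussian. By (6), its mean is $O(\tau\varepsilon)$ and its variance is $1+O(\tau\varepsilon)$. Its density therefore differs from that of $\gamma$ by at most $C\tau\varepsilon e^{-y^2/3}$. Since $|g_l(y)|\le e^{y^2/4}$,
$$\mathbb E'g_l(t)=\gamma(g_l)+O(\tau\varepsilon),\qquad\mathbb E'[(1+|t|)\,|g_l(t)|]\le C .$$
Because $\varepsilon L^2\le C$, this density is at most $Ce^{-y^2/2}$ on $[-L,L]$, and it has mass at most $C\varepsilon^2$ outside. Hence $\mathbb E'\omega(t)\le CL$. By (6), also $\mathbb E\omega(t)\le CL$.

Let $\kappa=\mathrm{Cov}'(s,t)/\mathrm{Var}'(t)$, which is $O(\tau\varepsilon)$ by (6). Since $t$ is pure noise under $P'$, it is independent of $s-\kappa t$ under $P'$. The functions $\psi_i$ are Lipschitz, so for $l,i\in\{0,1\}$,
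$$\mathbb E'[g_l(t)\psi_i(s)]=\gamma(g_l)\,\mathbb E'\psi_i(s)+O(\tau\varepsilon).$$
Condition (T2) for both models transfers this relation to $P$:
$$\mathbb E[g_l(t)\psi_i(s)]=\gamma(g_l)\,m_i+O(L\tau\varepsilon),\qquad m_i:=\mathbb E\psi_i(s)=\mathbb E[s_0^i\phi(s_0)].\tag{9}$$

*Step 3: nonnegativity.* By (A1), $\mu+\alpha t_0+s_0=\mu+\bar h_j\ge0$. Using (8), then (9) and Lemma 2, we obtain
$$\begin{aligned}
0&\le\mathbb E[(\mu+\alpha t_0+s_0)f(t_0)\phi(s_0)]\\
&=\mu\,\mathbb E[g_0(t)\psi_0(s)]+\alpha\,\mathbb E[g_1(t)\psi_0(s)]+\mathbb E[g_0(t)\psi_1(s)]\\
&\le\varepsilon\big[(\mu-\alpha A)m_0+m_1+CL\tau\big].
\end{aligned}$$
Since $\mathbb Es_0^2\le1$, Chebyshev's inequality gives $m_0\ge\frac34\min_{|x|\le2}\phi(x)\ge c$. The function $(x+\mu_0-\eta)\phi(x)$ is Lipschitz, and $\mathbb E|s_0-\bar h_j|\le\alpha$. So Lemma 3, applied to $\bar h_j$, gives $m_1\le-(\mu_0-\eta)m_0+C\alpha$. Together these bounds yield
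$$\alpha A\le\mu-\mu_0+\eta+C\alpha+Cc_1 .$$
Choose $c_1$ with $Cc_1\le\eta$, and divide by $\alpha\ge\sqrt{d/K}$. We get $A\le(\mu-\mu_0+2\eta)\sqrt{K/d}+C$. For large $K/d$, this contradicts the choice of $A$. ∎

### C. The Proof of Theorem 7

For the lower bound, take $\xi$ from Lemma 1 with $A=\mu$. Let $h=\mu+\xi$, $\mathbf W=\sqrt r\,\mathbf e_1$ and $\boldsymbol\Sigma=(1-r)\mathbf I$. The Gaussian law with the same mean and covariance as $\mathbf v$ is a model with no components. The $\chi^2$-divergence between the two is at most $C\mu^4e^{-\Psi\mu^2}$, and we conclude as in Step 5 of Section IV-A.

For the upper bound, apply Lemma 2 with $A=\mu+1$, so that $L$ is of order $\mu$.

*Step 1: a Stein test function.* Put $g=\mu g_0+g_1+\varepsilon\omega/\gamma(\omega)$ and $\Omega_j=\mathbb E\omega(y_j)$. We have $\gamma(\mu g_0+g_1)\le-\varepsilon$, whereas
$$\mathbb E(\mu g_0+g_1)(y_j)=\mathbb E[(\mu+\bar h_j)f(\bar h_j)]\ge0 .$$
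It follows that
$$\mathbb Eg(y_j)-\gamma(g)\ge\varepsilon\Omega_j/\gamma(\omega)\ge c\,\varepsilon\Omega_j/L.\tag{10}$$
The function
$$G(y)=e^{y^2/2}\int_y^\infty(g(x)-\gamma(g))e^{-x^2/2}\,dx$$
solves $yG-G'=g-\gamma(g)$. We have $|g-\gamma(g)|\le CL\sqrt\omega$, and $\omega(x)\le\omega(y)e^{(x^2-y^2)/2}$ for $|x|\ge|y|$. Integrating over the tail on the side of $y$ gives $(1+|y|)|G|\le CL\sqrt\omega$. The equation then gives $|G'|\le CL\sqrt\omega$. The standard bound $\|G''\|_\infty\le2\|g'\|_\infty$ [18, Lemma 2.4] gives $|G''|\le CL/\varepsilon$.

*Step 2: typicality.* Put
$$\tau=F^{-3/2}L^{-4},\qquad N=\Big\lceil CF^2L^2(\tau\varepsilon)^{-2}\log\tfrac1{\tau\varepsilon}\Big\rceil,\qquad R=4\sqrt{D\log(DN)}.$$
For large $\mu$ we have $N\le F^6e^{(\Psi+\eta)\mu^2}$ and $\sqrt K\le R\le CFL$. Let $\psi(x)$ be $x/R$ clipped to $[-1,1]$. Add $(G/(CL),\psi)$ and $(G'/(CL),1)$ to the list. Also add two requirements to the definition of typicality.

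- **(T3)** $|(\hat{\mathbb E}-\mathbb E)[y_iG(y_j)]|\le\tau\varepsilon\Omega_j$ for all $i,j\le k$.
- **(T4)** Every pure noise function $a$ with $\mathbb Ea^2\le2$ satisfies $|a|\le R$ at all sample points.

The variable $y_iG(y_j)$ has variance at most $CL^2\Omega_j$. For $i\ne j$ this follows from independence, and for $i=j$ from the bound on $|yG|$. By Chebyshev's inequality and a union bound, (T3) fails with probability at most $0.05$.

The pure noise functions are the affine functions of a standard Gaussian vector of dimension at most $D$. With probability at least $0.95$, all its sampled coordinates are at most $2\sqrt{\log(DN)}$ in absolute value. This implies (T4). With Lemma 4, the sample is typical for the true model with probability at least $0.8$.

*Step 3: separation.* Suppose a sample is typical for $P$ and for a model $P'$ with fewer components. Apply Lemma 5 with $d=1$, and consider
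$$S=\hat{\mathbb E}[tG(y_j)-\alpha G'(y_j)].$$
Under $P$, pairwise independence gives $\mathbb E[y_iG(y_j)]=0$ for $i\ne j$. So the expression in brackets has mean $\alpha(\mathbb Eg(y_j)-\gamma(g))$. By (10), (T2), (T3) and $\|\mathbf u\|_1\le\sqrt K$,
$$S\ge\big(c\alpha/L-\sqrt K\tau-CL\tau\big)\,\varepsilon\Omega_j .$$

Under $P'$, Gaussian integration by parts, conditionally on the coefficients, gives
$$\mathbb E'[tG(y_j)]=\mathbb E't\;\mathbb E'G(y_j)+\mathrm{Cov}'(t,y_j)\,\mathbb E'G'(y_j).$$
By (6), we have $\mathbb E't=O(\tau\varepsilon)$, $\mathrm{Cov}'(t,y_j)=\alpha+O(\tau\varepsilon)$ and $\mathbb E'\omega(y_j)\le2\Omega_j$. So the same expression has mean $O(L\tau\varepsilon\Omega_j)$ under $P'$.

By (T4) for $P'$, replacing $t$ by $R\psi(t)$ leaves $S$ unchanged. It changes the mean under $P'$ by at most
$$CL\varepsilon^{-1}e^{-R^2/4}\le CL/(\varepsilon N)\le CL\tau\varepsilon .$$
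Now (T2) for $P'$ gives $S\le CRL\tau\varepsilon\Omega_j$.

Since $\alpha\ge K^{-1/2}$, the two bounds on $S$ imply $c\le C\sqrt KRL^2\tau\le C/L$. This is false for large $\mu$. Hence Algorithm 1 returns $k$ whenever the sample is typical for the true model. ∎

## V. Numerical Examples

### A. The Size of the Exponent

The synthetic experiments in [1] use exponential coefficients, for which $\mu=1$ and $M=9$. The class with these parameters has $\mu_0=\sqrt3-\sqrt2$. At unit signal-to-noise ratio, $r=1/2$, we get $\Psi\approx0.760$ and $\Gamma\approx0.354$. Raising the signal-to-noise ratio does not remove the exponential cost. As $r\to1$, $\Psi$ tends to $1/2$ and $\Gamma$ to about $0.233$.

### B. The Swimmer Dataset

Dependence also affects the benchmark used in [1], where the estimate $14$ is reported for a true value of $16$. In this version of the dataset [19], each image has $14$ torso pixels and four limbs of three pixels each. Every image therefore has pixel sum $26$.

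On the raw images, the formula of [1] for the contracted cumulant reduces to the rank-one matrix $\hat{\mathbf M}_2=-2\cdot26^2\,\bar{\mathbf v}\bar{\mathbf v}^T$. Here the mean image $\bar{\mathbf v}$ equals $1$ on the torso and $1/4$ on the $48$ limb pixels.

The group lasso loss then depends on the rows $\underline{\mathbf x}_f$ only through $\sum_f\bar v_f\underline{\mathbf x}_f$. The penalty is at least $\lambda$ times the norm of this sum, and equality requires all rows outside the torso to vanish. So every minimizer is supported on the $14$ torso pixels. Its relative error is $\min\{1,\lambda/\lambda_*\}$, where $\lambda_*=1352^2\cdot17^{3/2}\approx1.28\times10^8$.

At $\lambda=10^8$ this error is $0.78$, in line with the value above $0.75$ reported in [1]. We have not rerun the experiment, but the calculation suggests that its estimate counts torso pixels rather than components.

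## VI. Future Work

The examples behind Theorem 6 use marginal laws that change with $K/d$. It would be useful to know the sample size when the marginal law is fixed, for instance exponential, and only the dependence is unknown. The powers of $F$ in our bounds have not been optimized. We also do not know whether a window of length $O(K/\log N)$ can be attained in time polynomial in $F$ and $N$.
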